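# Warm-Started Truncated Differentiation Can Stall at Flux Reversals in Inverse Potential Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chow, and Wu Fung recover the mobility of a potential mean-field game by differentiating the last $r$ of $N$ warm-started primal-dual iterations. They prove consistency as $r\to\infty$ when the active set is locally fixed and differentiation starts at the exact equilibrium. We show that this consistency does not extend to the training loop.

Our example has one parameter, a $2\times2$ grid, one time step, exact and complete data, and a strongly convex $C^1$ loss. With exact detachment, the truncated gradient has exponentially small relative error at every parameter but one, uniformly in the largest mobility $c_{\max}$. Nevertheless, if $C\le N\le\sqrt{c_{\max}}/C$, gradient descent with a sufficiently small, constant or slowly decreasing learning rate never passes the parameter at which one flux reverses. This holds from every start on one side of the reversal, for $C\log N\le r\le N-C$ and for full unrolling. With vanishing, nonsummable rates, training converges to a nonstationary point while the solver error tends to zero.

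A second example has unit mobility, one time step, and arbitrarily fine spatial grids. There an arbitrarily small detach error reverses the large-depth direction. We also prove a fixed-grid error bound for a modified backward pass that avoids both errors. All results concern the exact-proximal solver.

## 1. Introduction

In an inverse potential mean-field game (MFG), one fits a mobility $c_\theta$ so that the equilibrium density matches observations. Liu, Chow, and Wu Fung [8] run $N$ iterations of the preconditioned primal-dual hybrid gradient (PDHG) method of [5] and differentiate the last $r$. They call this JFB-$r$, after Jacobian-free backpropagation [10]. Their Theorem 4.5 gives convergence to the true gradient under a locally fixed active set and exact equilibrium detachment. Training violates both hypotheses, and [8] leaves approximate detachment and kink sensitivity open.

The closest general results keep the parameter fixed. For a broad class of nonsmooth contractions, Bolte, Pauwels, and Vaiter [3] prove that unrolled derivatives converge to the true derivative at almost every parameter. At the other parameters they approach a set that can contain spurious elements. Grazzi, Pontil, and Salzo [4] give rates, with constants that can blow up near a kink. These results do not determine whether training is drawn to the exceptional parameters. The training failures in [6, 9] come from truncation bias in smooth problems, and those in [2] come from a singular implicit equation.

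We construct a failure in which the truncation bias at equilibrium is uniformly small and the reduced KKT matrices are uniformly invertible. It comes from the upwind scheme of [8], which stores one nonnegative flux for each direction across a face.

When an update lowers the net flux through a face of high mobility, PDHG responds partly by opening the opposite flux. This counterflow drains at a speed proportional to the net flux. Near a reversal it lasts until just before the solve ends. Its disappearance then erases part of the sensitivity, which changes the derivative by order one while barely changing the state.

### 1.1. Contributions

- On a $2\times2$ grid with one time step, we prove that a flux reversal blocks warm-started gradient descent with small, slowly varying learning rates when $1\ll N\ll\sqrt{c_{\max}}$. The result includes full unrolling (Theorem 3.1).
- On any grid, we identify a wrong large-depth limit at degenerate faces whose two conductances agree. With unit mobility and one time step, it can have the wrong sign on all fine spatial grids (Theorem 4.1).
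- On each fixed grid, we bound the error of a backward pass that keeps one flux per face. The bound involves no complementarity margin (Proposition 4.2).

## 2. Setup and Discretization

### 2.1. Forward and Inverse Problems

We use the discretization of [8], writing $m_{il}\ge0$ for the flux *slot* from cell $i$ to a neighbor $l$. Let $x=(\rho,m)$. With one time step of length one and mesh size $h$, the forward problem minimizes

$$
\mathcal E_\theta(x)=\sum_i\Big[\frac{\sum_l m_{il}^2}{2c_i\rho_i}+\gamma_I\rho_i\log\rho_i+\gamma_T\rho_i\log\frac{\rho_i}{\mu_{1,i}}\Big]
$$

over $x\ge0$, subject to

$$
(Kx)_i:=\rho_i+h^{-1}\sum_l(m_{il}-m_{li})=\mu_{0,i}=:b_i .
$$

For several time steps we use [8, section 2.2], and a *face* then means a face during one step. Throughout, $\mu_0,\mu_1,\gamma_I,\gamma_T$ are positive, $\gamma=\gamma_I+\gamma_T$, and $c_\theta>0$ is smooth in $\theta$.

The entropy makes the optimal density positive. By strict convexity, the equilibrium $z_\theta^\star=(x_\theta^\star,\phi_\theta^\star)$ is unique and continuous in $\theta$. For one time step its optimality conditions are

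$$
m_{il}=\frac{c_i\rho_i}{h}(\phi_l-\phi_i)_+,\qquad
\gamma(1+\log\rho_i)-\gamma_T\log\mu_{1,i}-\frac{\sum_l m_{il}^2}{2c_i\rho_i^2}+\phi_i=0. \tag{2.1}
$$

We call $c_i\rho_i$ the *conductance* of slot $il$. A face is *degenerate* if its equilibrium flux is zero. The loss is $F(\theta)=\frac12|P_\rho z_\theta^\star-\rho^{\rm obs}|^2$, where $P_\rho$ extracts the density.

### 2.2. PDHG and Its Branch Jacobians

Let $W=KK^\top$, and take $\tau,\sigma>0$ with $\tau\sigma<1$. With $f_\theta=\mathcal E_\theta+I_{x\ge0}$, the solver map is

$$
T_\theta(x,\phi)=\big(\operatorname{prox}_{\tau f_\theta}(\tilde x),\ \phi+\sigma W^{-1}(Kx-b)\big),\qquad
\tilde x=x-\tau K^\top\big(\phi+2\sigma W^{-1}(Kx-b)\big).
$$

The new flux is $(\tilde m_{il})_+\,\rho_i/(\rho_i+\tau/c_i)$, where $\rho_i$ is the new density. A slot is *open* when its *input* $\tilde m_{il}$ is positive and *closed* when it is negative. At zero input, automatic differentiation may use either status. Prescribing all statuses defines a branch of $T_\theta$. Each branch is smooth, also in $1/c_i$ down to zero.

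By [8, Theorem 3.2], whose proof applies to any closed proper convex objective, this map is the resolvent of the KKT operator in the metric

$$
\mathcal M=\begin{pmatrix}\tau^{-1}I&K^\top\\K&\sigma^{-1}W\end{pmatrix}\succ0 .
$$

We use the inner product $\langle\xi,\xi'\rangle=\frac\tau2\xi^\top\mathcal M\xi'$ and its norm. Such a map $T$ is firmly nonexpansive:

$$
\|Tz-Tz'\|^2+\|(z-Tz)-(z'-Tz')\|^2\le\|z-z'\|^2. \tag{2.2}
$$

If it has a fixed point, every orbit converges to one [1, Theorem 5.15].

At an equilibrium, put

$$
Q=\nabla^2\mathcal E_\theta,\qquad H=\begin{pmatrix}Q&K^\top\\-K&0\end{pmatrix},\qquad B=(\partial_\theta\nabla\mathcal E_\theta,0).
$$

The state Jacobian $L$ of a branch is the PDHG map for minimizing $\frac12x^\top Qx$ subject to $Kx=0$ and zero closed slots. Thus $\xi^+=L\xi$ vanishes on closed slots and solves $\mathcal M(\xi^+-\xi)+H\xi^+=0$ in the other rows.

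**Lemma 2.1 (Fixed space of a branch).** *If $Q\succeq0$, the fixed vectors of $L$ are the vectors $(x,0)$ with $Qx=0$, $Kx=0$, and zero closed slots. Their orthogonal complement is invariant, and $L$ has norm below one on it. If the fixed space is trivial, $H$ is invertible after the closed slots are deleted.*

*Proof.* Fixed vectors form the kernel of the reduced $H$. As in [8, Lemma 4.2], pairing the primal rows with $x$ gives $Qx=0$, and the density rows then give $\phi=0$. A nonexpansive matrix and its adjoint have the same fixed vectors, which gives invariance. By (2.2), $\|L\xi\|=\|\xi\|$ forces $L\xi=\xi$. ∎

### 2.3. JFB-$r$ with Warm Starts

Let $d_{r,\bar z}(\theta)$ be the gradient of $\frac12|P_\rho T_\theta^r(\bar z)-\rho^{\rm obs}|^2$ with $\bar z$ held fixed. With gradient descent as optimizer, the training loop of [8] is

$$
\bar z_j=T_{\theta_j}^{N-r}(z_{j-1}),\qquad z_j=T_{\theta_j}^r(\bar z_j),\qquad d_j=d_{r,\bar z_j}(\theta_j),\qquad \theta_{j+1}=\theta_j-\eta_jd_j. \tag{2.3}
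$$

## 3. Stalling at a Flux Reversal

### 3.1. The Instance

Take one time step and a $2\times2$ grid with $h=1$. Cells $1,2$ form the top row, with cells $3,4$ respectively below them. Set

$$
1/c_1=1/c_2=\varepsilon,\qquad 1/c_3=R(5-1.38\,\theta),\qquad 1/c_4=R(8+4.992\,\theta).
$$

Let $\mu_0=(4,6.5,7,2.5)$, and consider the state

$$
\rho=(9,9,1,1),\qquad m_{31}=5,\quad m_{34}=1,\quad m_{42}=2.5,\qquad \phi=R(0,0,-25,-20)+\text{const},
$$

with all other slots zero. It satisfies the constraint and the flux equations at $\theta=0$. Define $\mu_1$ by the density equation in (2.1), choosing the constant so that $\mu_0$ and $\mu_1$ have equal mass. This state is then $z_0^\star$ for every $\varepsilon$. Its only degenerate face is $\{1,2\}$.

**Theorem 3.1 (A barrier for warm-started training).** *Fix $\gamma_I,\gamma_T,\tau,\sigma>0$ with $\tau\sigma<1$. There are $R>0$, $\theta^\star<0$, $q<1$, and $C>1$ such that the following hold for $0<\varepsilon\le1/C$. Put $I=(2\theta^\star,-2\theta^\star)$ and $\rho^{\rm obs}=P_\rho z^\star_{\theta^\star}$.*

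1. *$F$ is $C^1$ and $1/C$-strongly convex on $I$, and $F'\ge1/C$ on $I\cap[0,\infty)$. For $\theta\in I\setminus\{0\}$, no face is degenerate, and for all $r\ge1$,*
$$
|d_{r,z_\theta^\star}(\theta)-F'(\theta)|\le Cq^r|F'(\theta)| .
$$

2. *Suppose $C\le N\le\varepsilon^{-1/2}/C$, and either $C\log N\le r\le N-C$ or $r=N$. For every positive $\theta_0\in I$ and every initial state, there is $\bar\eta>0$ with the following property. If*
$$
0<\eta_0\le\bar\eta,\qquad(1-\varepsilon)\eta_j\le\eta_{j+1}\le\eta_j,
$$
*then (2.3) satisfies $\theta_j\in I\cap(0,\infty)$ for all $j$. For all large $j$, every iterate of solve $j$ lies within $C\eta_j$ of $z_{\theta_j}^\star$.*

3. *If also $\eta_j\to0$ and $\sum_j\eta_j=\infty$, then $\theta_j\to0$.*

Part (2) covers constant rates, and part (3) covers $\eta_j=\eta_0/(1+\varepsilon j)$. Here $c_{\max}=1/\varepsilon$. A convergence theorem for (2.3) that covers all sufficiently large $N$ and $r$ therefore needs a threshold $N\gtrsim\sqrt{c_{\max}}$, although the exact-detach error is independent of $c_{\max}$.

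The forward problem has curvature $O(\varepsilon)$ along the counterflow direction. That direction is absent from the reduced linearization at every $\theta\ne0$. We do not claim that the exponent $1/2$ is optimal. The experiments of [8] use Adam and mobilities of order one, so they lie outside the theorem.

### 3.2. Local Model at the Reversal

Slots $13,43,24$ stay closed near $z_0^\star$, and we delete them. At $\varepsilon=0$, the kernel of $Q$ is spanned by the coordinate vectors $e_{12},e_{21}$. Closing either of these slots leaves a trivial fixed space in Lemma 2.1. The implicit function theorem gives two solution branches, smooth in $(\theta,\varepsilon)$ near $(0,0)$. The branch $z^+$ has slot $21$ closed, and $z^-$ has slot $12$ closed.

All objects in this subsection are evaluated at $\varepsilon=0$. Put

$$
u=\partial_\theta z^+(0),\qquad g=P_\rho^\top P_\rho\big(z_0^\star-z^-(\theta^\star)\big),\qquad d_*=g^\top u,\qquad e=e_{12}+e_{21}.
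$$

Since $\mathcal Me=e/\tau$, we have $\|e\|=1$ and $\langle e,\xi\rangle=(\xi_{12}+\xi_{21})/2$.

Keep slot $12$ open, and call a step open or closed according to slot $21$. Let $\Lambda$ and $L$ be the respective Jacobians at $z_0^\star$. They share the parameter derivative $P$, and

$$
\Lambda\xi=L\xi+(\Lambda\xi)_{21}e_{21}.
$$

By Lemma 2.1, $\Lambda e=e$, and there is $q<1$ exceeding the norms of $L$, of $\Lambda|_{e^\perp}$, and of the Jacobian with slot $12$ closed. Along $z^+$ the input of slot $21$ is $-\tau(\phi_2-\phi_1)=0$. Hence

$$
u=Lu+P=\Lambda u+P. \tag{3.1}
$$

For $\nu\ge0$, define

$$
G_\nu\xi=L\xi+\big((\Lambda\xi)_{21}-2\nu\big)_+e_{21}.
$$

This is PDHG for minimizing $\frac12x^\top Qx+(2\nu/\tau)x_{21}$ subject to $Kx=0$ and $x_{21}\ge0$. It therefore satisfies (2.2). The fixed points of $G_0$ form the ray $\mathbb R_+e$, so

$$
G_0^k\xi\to\alpha(\xi)e
$$

for a nonnegative, positively homogeneous, $1$-Lipschitz function $\alpha$.

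**Lemma 3.2 (Effect of closing the slot).** *For sufficiently small $R$, and then sufficiently small $|\theta^\star|$, we have $d_*>0$ and*

$$
0.49\le u_{12}/2\le\alpha(u)\le1.5,\qquad \alpha(-u)\le\alpha(u)/20.
$$

*The numbers $\pi_\ell=g^\top L^\ell e/d_*$ satisfy $\pi_\ell\sim A\lambda^\ell$ for some $A>0$ and $\lambda\in(0,1)$. There is an integer $\ell_1\ge1$ with $\pi_{\ell_1}\ge4.9$ and $0<\pi_\ell\le5.1$ for all $\ell\ge\ell_1$.*

We fix such $R$ and $\theta^\star$.

**Lemma 3.3 (Closing time).** *Let $\xi^k=G_1^k\xi^0$, with inputs $\tilde m_k=(\Lambda\xi^{k-1})_{21}-2$.*

1. *There are constants $k_0,t_0$ and $c>0$ such that, for $\xi^0=tu$, $t^*=\alpha(u)t+t_0$, and $t\to\infty$,*
$$
\begin{aligned}
\tilde m_k&\ge\min(1,t^*-k)-o(1)&&(k_0<k\le t^*),\\
\tilde m_k&\le-\min(c,k-t^*)+o(1)&&(k>t^*).
\end{aligned}
$$
*Moreover, $\xi^k=O(1)$ for $k\ge t^*-2$.*

2. *Fix $\varsigma>0$ and let $N\to\infty$. If $\xi^0=tu+O(1)$, $|t|=O(N)$, and $\alpha(tu)\le(1-2\varsigma)N$, then $\xi^k=o(1)$ for $k\ge(1-\varsigma)N$.*

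These lemmas are proved in appendices A and B.

### 3.3. Recurrence for the Outer Iteration

We return to $\varepsilon>0$. For small $\theta_j>0$, the equilibrium is $z^+(\theta_j)$, and the input of slot $21$ there is $-2\nu_j$, where

$$
\nu_j=\frac{\tau\varepsilon\,m_{12}(\theta_j)}{2\rho_1(\theta_j)}\asymp\varepsilon\theta_j .
$$

This quantity increases with $\theta_j$. Define

$$
\kappa_j=\alpha(u)d_*\eta_j/\nu_j,\qquad y_j=N-t_0-\kappa_j .
$$

Let $\ell_j$ be the number of consecutive closed steps that end solve $j$. Lemma 3.3 predicts $\ell_{j+1}\approx y_j$ after an update with $d_j=d_*$.

Set $\delta(\ell)=\frac12u_{12}\pi_\ell$ if $r<N$, and $\delta(\ell)=\alpha(u)\pi_\ell$ if $r=N$. Then, for some $A'>0$,

$$
\delta(\ell)\sim A'\lambda^\ell,\qquad \delta(\ell_1)\ge2.4,\qquad 0<\delta(\ell)<8\quad(\ell\ge\ell_1). \tag{3.2}
$$

From now on, $o(1)$ refers to $N\to\infty$ and $\varepsilon N^2\to0$, uniformly in $j$ and the allowed $r$, with $\bar\eta$ sufficiently small. Let $\zeta_j=\|z_j-z_{\theta_j}^\star\|$. With constants $c_1,C_1$ chosen in appendix C, call $j$ *regular* if:

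- **(R1)** $\theta_j\in I\cap(0,\infty)$ and $\ell_j\ge\ell_1$.
- **(R2)** $\zeta_j\le\eta_j$ and $\zeta_j\le(C_1q^{\ell_j}+o(1))\nu_j$.
- **(R3)** If $\kappa_j<c_1$, then $d_j=F'(\theta_j)+o(1)$. Otherwise $d_j=d_*\big(1-\delta(\ell_j)+o(1/N)\big)$.

**Lemma 3.4 (One outer step).** *Under the hypotheses of Theorem 3.1(2), suppose $j$ is regular and $y_j\ge\ell_1-\frac34$. Then $j+1$ is regular, $y_{j+1}=y_j+o(1)$, and solve $j+1$ stays within $O(\eta_{j+1})$ of its equilibrium. For a constant $\ell_2$,*

$$
-0.1<\ell_{j+1}-y_j-\kappa_j\delta(\ell_j)<1.1\qquad\text{if }\kappa_j\ge N/2\text{ and }\ell_j\ge\ell_2 . \tag{3.3}
$$

*In all other cases, $\ell_{j+1}\ge cN$ for a constant $c>0$.*

The proof is in appendix C. The remaining difficulty is that a slightly reduced speed might keep the closing time away from the end of every solve. We exclude this by using that $\ell_j$ is an integer.

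### 3.4. Proof of Theorem 3.1

**Step 1: the loss.** Since $\rho_1=\rho_2$ at $\theta=0$, the branches $z^\pm$ have the same linearization there when written in net fluxes, for every $\varepsilon$. Since $u_{12}>0$, the equilibrium is $z^+$ for small $\theta>0$ and $z^-$ for small $\theta<0$. No face is degenerate in either case.

Thus $\rho(\theta)$ is $C^1$, its one-sided second derivatives are bounded, and $|\rho'|$ is bounded below, uniformly in $\varepsilon$. For small $|\theta^\star|$, the identity $F''=|\rho'|^2+(\rho-\rho^{\rm obs})^\top\rho''$ gives strong convexity. Also $F'(0)=d_*+O(\varepsilon)$.

By continuity, both branches of $T_\theta$ with one of the slots $12,21$ closed are $q$-contractions near $z_0^\star$. The exact-detach error is $-(\rho-\rho^{\rm obs})^\top P_\rho(D_zT_\theta)^r\partial_\theta z_\theta^\star$. This is $O(q^r|\theta-\theta^\star|)$, which proves (1).

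**Step 2: a first regular index.** In a small ball about $z^\star_{\theta_0}$, every step is closed for $\theta$ near $\theta_0$. PDHG converges at fixed $\theta_0$, and the directions are locally bounded. Hence, for small $\bar\eta$, the state enters the concentric ball of half the radius after a number of solves independent of $\eta_0$.

Thereafter $\zeta_{j+1}\le q^N(\zeta_j+O(\eta_j))$. So $\zeta_j\le\eta_j$ after $O(\log(1/\eta_0))$ further solves, during which $\theta$ moves by $O(\eta_0\log(1/\eta_0))$. The next index is regular, with $\kappa_j<c_1$. We consider only indices from this one onward.

**Step 3: the closing time cannot stay constant.** Suppose $J$ is the first index with $y_J<\ell_1-\frac34$. Lemma 3.4 applies before $J$. Let $j_1$ be the last earlier index with $y_j>\ell_1+3$, and let $j_2$ be the first index after $j_1$ with $y_j<\ell_1$. For $j_1<j<J$ we have $\kappa_j=N+O(1)$.

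Let $n\asymp\log N$ be the real solution of $NA'\lambda^n=n$. Call $j$ *fresh* if $\ell_j\ge n+\sqrt n$. By (3.2) and Lemma 3.4, for $j_1<j<J$:

- if $j$ is fresh, then $\kappa_j\delta(\ell_j)=o(1)$;
- if $\ell_j\le n-\sqrt n$, then $\ell_{j+1}\gtrsim\min(N,n\lambda^{-\sqrt n})$, so $j+1$ is fresh.

We claim that some index in $(j_1,j_2]$ is fresh. Otherwise $|\ell_j-n|<\sqrt n$ for $j_1<j<j_2$. Then (3.3) gives $N\delta(\ell_j)=n(1+o(1))$ for $j_1<j<j_2-1$. By (3.2), at most one integer has this property, so $\ell_j$ is constant on that range. Now (3.3) confines $y_j$, for $j_1<j<j_2-2$, to an interval of length $1.2+o(1)$. But $y_j$ falls by $3-o(1)$ over this range. This proves the claim.

**Step 4: the barrier.** We now have a fresh $j\in(j_1,J)$ with $y_j\ge\ell_1-\frac12$. We show that $j+2$ has the same properties.

Since $y$ changes by $o(1)$ per step, $j+2<J$. By (3.3), $\ell_{j+1}<y_j+1.1+o(1)=O(1)$, so $j+2$ is fresh. If $y_j\ge\ell_1-\frac14$, then $y_{j+2}\ge\ell_1-\frac12$. Otherwise the same bound and (R1) force $\ell_{j+1}=\ell_1$. In that case (R3) gives

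$$
\theta_{j+2}-\theta_j=\eta_jd_*\big(\delta(\ell_1)-2+o(1)\big)>0.
$$

Since $\eta_{j+2}\le\eta_j$, it follows that $y_{j+2}>y_j$.

Iterating contradicts the finiteness of $J$. Hence all later indices are regular, which proves (2).

**Step 5: convergence.** When $\kappa_j<c_1$, the parameter decreases by at least $d_*\eta_j/2$. Since $\theta_j>0$ and $\sum\eta_j=\infty$, infinitely many indices have $\kappa_j\ge c_1$. At those indices, $\theta_j$ and $\theta_{j+1}$ are $O(\eta_j/\varepsilon)$. Between them the parameter decreases. This proves (3). ∎

## 4. Approximate Detachment on General Grids

### 4.1. Doubled Conductance at Degenerate Faces

A pointwise failure needs neither a coarse grid nor a large mobility. Call $\theta$ *matched* if $c_i\rho_i=c_l\rho_l$ across every degenerate face of its equilibrium. The condition is vacuous when no face is degenerate. For $\beta\in\{1,2\}$, let $J_\beta$ be the density sensitivity of the linearized equilibrium equations, with the conductance of each degenerate face multiplied by $\beta$.

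**Theorem 4.1 (Discontinuity in the detach point).**

1. *On any grid, let $\theta$ be matched. Let $e$ equal one in both slots of each degenerate face and zero elsewhere. Then $F$ is differentiable at $\theta$, and*
$$
\nabla F(\theta)=J_1^\top(\rho-\rho^{\rm obs}),\qquad
\lim_{r\to\infty}\lim_{t\downarrow0}d_{r,z_\theta^\star+te}(\theta)=J_2^\top(\rho-\rho^{\rm obs}).
$$

2. *Take the unit square and one time step. There are a smooth $\psi$, a constant $c>0$, and grid data $\mu_0,\mu_1$ converging uniformly to smooth positive densities, with the following property. For $c_\theta=1+\theta\psi$ and every sufficiently fine square grid, $\theta=0$ is matched and*
$$
\cos(J_1,J_2)\le-0.99,\qquad |J_2|\ge c|J_1|>0.
$$

The proof is in appendix D. In part (2), take exact data generated by a small $\theta^\star\ne0$, where smallness may depend on the grid. The ratio of the double limit to $F'(0)$ is then at most $-c/2$. So even on a fixed instance, no error bound can tend to zero merely because the depth grows and the detach residual vanishes.

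Spurious branch derivatives are known in general [2, 3]. Theorem 4.1 shows that the upwind solver attains one through classically differentiable steps, and that spatial refinement need not remove it.

### 4.2. A Backward Pass with One Slot per Face

Given a state $\bar z$, keep on each face only the slot pointing along its net flux, choosing either if that flux is zero. Assign the absolute net flux to the kept slot. Let $\bar H,\bar B$ be $H,B$ for the kept variables at this state, and restrict $\mathcal M$ accordingly. Define

$$
\bar L=(\mathcal M+\bar H)^{-1}\mathcal M,\qquad \bar P=-(\mathcal M+\bar H)^{-1}\bar B,\qquad
\widehat d_r=\Big(P_\rho\sum_{k<r}\bar L^k\bar P\Big)^{\!\top}(P_\rho\bar z-\rho^{\rm obs}).
$$

This is the standard frozen-Jacobian series (see [4]) with a particular choice of branch.

**Proposition 4.2 (Approximate-detach bound).** *Fix a grid, data, and a compact parameter set. There are $C,\Delta_0>0$ and $q<1$ such that, for matched $\theta$ in this set and $\Delta=\|\bar z-z_\theta^\star\|\le\Delta_0$,*

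$$
|\widehat d_r-\nabla F(\theta)|\le C(q^r+\Delta+\varpi).
$$

*Here $\varpi$ is the largest value of $|(c_i\rho_i)^{-1}-(c_l\rho_l)^{-1}|$ on faces where the kept slot opposes the equilibrium flux, or zero if there are none. For the family of Theorem 3.1, the constants are independent of $\varepsilon$ and $\varpi=O(\Delta)$. In Theorem 4.1(2), $\varpi=0$ at $\theta=0$.*

*Proof.* Lemma 2.1 and compactness give $\|\bar L\|\le q$ and a bound on $\bar H^{-1}$. The series therefore equals $-\bar H^{-1}\bar B+O(q^r)$.

Write this system and the true sensitivity system in net fluxes. On a degenerate face either slot gives the true system, as shown in appendix D. On a wrongly oriented face, both fluxes are $O(\Delta)$. So are that face's contributions to $B$ and to the density rows and columns of $Q$. Its diagonal entry in $Q$ changes by $O(\Delta+\varpi)$. All other entries change by $O(\Delta)$, which gives the bound.

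For Theorem 3.1, the compactness argument includes $\varepsilon=0$, because only one of the slots $12,21$ is kept. For small $\Delta$, only this face can be wrongly oriented. In that case $\varpi=O(|\theta|)=O(\Delta)$. In Theorem 4.1(2), all conductances equal one. ∎

## 5. Conclusion

Exact-detach consistency does not imply that warm-started JFB-$r$ converges to a stationary point. The implication fails even with uniform constants, a strongly convex loss, strict complementarity at every iterate's equilibrium, and a vanishing solver error. In our $2\times2$ example the failure persists for large forward budgets up to order $\sqrt{c_{\max}}$, and full unrolling does not remove it. Keeping one slot per face in the backward pass removes the gradient error in both examples. The sharp forward budget and the behavior of momentum methods remain open.

## Appendix A. Proof of Lemma 3.2

**Step 1: the slow mode.** Write $1/c_i=R(a_i+\theta\dot a_i)$, with $a=(0,0,5,8)$ and $\dot a=(0,0,-1.38,4.992)$. Then $H$ is affine in $R$ and $B$ is linear in $R$. At $R=0$, Lemma 2.1 shows that the fixed space of $L$ is spanned by the circulation

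$$
w=e_{31}+e_{12}-e_{34}-e_{42},
$$

and that $L$ contracts $w^\perp$. Since $\mathcal Mw=w/\tau$, we have $\|w\|^2=2$, and the orthogonal projection of $e$ onto this line is $w/4$.

A simple eigenvalue and its eigenprojection depend analytically on the matrix [7, Chapter II]. For small $R$, there is therefore a real eigenpair $\lambda=1+O(R)$, $v=w+O(R)$ with

$$
L^\ell e=\big(\tfrac14+O(R)\big)\lambda^\ell v+O(q_0^\ell). \tag{A.1}
$$

The coefficient of $\lambda^\ell v$ is independent of $\ell$. The constant $q_0<1$ and the remainder bound are uniform in $R$.

**Step 2: first-order expansions.** In the retained rows, $Hv=(\lambda^{-1}-1)\mathcal Mv$ and $Hu+B=0$. Both equations have the form

$$
H\xi+sB=(R\tau\omega+O(R^2))\mathcal M\xi.
$$

Substituting $\xi=w+R(\hat\rho,\hat m,\varphi)+O(R^2)$ gives

$$
\begin{aligned}
\varphi_l-\varphi_i&=(a_i-\omega)w_{il}+s\dot a_im_{il}\qquad(il=31,12,34,42),\\
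\gamma\hat\rho_i/\rho_i&=\sum_l\big(a_im_{il}w_{il}+\tfrac s2\dot a_im_{il}^2\big)-\varphi_i,\qquad \sum_i\hat\rho_i=0 .
\end{aligned}
$$

Multiply the first line by $w_{il}$ and sum. The left side vanishes, while

$$
\sum a_iw_{il}^2=18,\qquad\sum\dot a_im_{il}w_{il}=-18.
$$

For $v$ we have $s=0$, so $\omega=9/2$. In particular $\lambda<1$. The equations yield

$$
\varphi=(2.1,-2.4,1.6,1.1),\qquad\gamma\hat\rho^{\,v}=(-18.9,\ 21.6,\ 18.4,\ -21.1).
$$

Next, $u=(I-L)^{-1}P$ is analytic at $R=0$, because the inverse has a simple pole and $P=O(R)$. Its leading term is a multiple of $w$. The same summation shows that this multiple is one. With $s=1$ and $\omega=0$ we obtain

$$
\varphi=(0.012,0.012,1.912,-4.468),\qquad\gamma\hat\rho^{\,u}=(-0.108,\ -0.108,\ 0.148,\ 0.068).
$$

**Step 3: the response.** As $\theta^\star\uparrow0$, the density part of $g/|\theta^\star|$ tends to $P_\rho u$. For small $|\theta^\star|$, its direction is within $O(R)$ of that of $\hat\rho^{\,u}$. Then $d_*>0$, and (A.1) gives

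$$
\pi_\ell=A\lambda^\ell+O(q_0^\ell/R),\qquad
A=\frac{\hat\rho^{\,u}\cdot\hat\rho^{\,v}}{4|\hat\rho^{\,u}|^2}+O(R)=\frac{0.9968}{4(0.049856)}+O(R).
$$

The last fraction lies in $(4.99,5)$. Take $\ell_1=\lceil R^{-1/2}\rceil$. As $R\to0$, we have $\lambda^{\ell_1}\to1$, and $q_0^\ell/R=o(\lambda^\ell)$ uniformly for $\ell\ge\ell_1$. This proves the claims about $\pi_\ell$.

**Step 4: the counterflow.** The quantity $\langle e,\xi\rangle$ is preserved by $\Lambda$ and is not decreased by $G_0$. Hence $u_{12}/2\le\alpha(u)\le\|u\|$. The two bounds tend to $1/2$ and $\sqrt2$.

The same conservation law gives $(\Lambda v)_{21}=(1-\lambda)v_{12}>0$. Thus $G_0(-v)=-\lambda v$, so $\alpha(-v)=0$. It follows that $\alpha(-u)\le\|u-v\|=O(R)$. ∎

## Appendix B. Proof of Lemma 3.3

**Step 1: steady draining.** Since $e-2e_{21}\perp e$, there is $p$ with $\Lambda p-2e_{21}=p-e$. Adding a multiple of $e$, we may assume $p_{21}=0$.

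Consider the orbit of $p+se$, where $s\ge1$, and put $n=\lfloor s\rfloor$. It equals $p+(s-k)e$ for $k\le n$. Its input is $\tilde m_k=s-k$ for $k\le n+1$. By nonexpansiveness and $G_10=0$, it is bounded independently of $s$ for $k\ge s-2$.

**Step 2: the slot does not reopen.** Let $\Delta_k=\xi^k-\xi^{k-1}$ on this orbit. Then $\Delta_n=-e$. Two applications of (2.2) give

$$
\|\Delta_{n+2}\|^2\le1-\|\Delta_{n+1}+e\|^2-\|\Delta_{n+2}-\Delta_{n+1}\|^2\le1-\tfrac12\|\Delta_{n+2}+e\|^2 .
$$

Since $\xi_{21}^{n+1}=0$, entry $21$ of $\Delta_{n+2}+e$ is at least one. The increments have nonincreasing norms. Therefore $\|\Delta_k\|\le1-c$ for all $k\ge n+2$, with $c>0$ independent of $s$.

On the other hand, the definition of $G_1$ gives

$$
\langle e,\Delta_k\rangle=-1+\tfrac12(-\tilde m_k)_+ .
$$

By Cauchy–Schwarz, $\tilde m_k\le-2c$ for $k\ge n+2$.

**Step 3: the orbit of $tu$.** Write $\alpha=\alpha(u)$. Choose $k_0$ so that $\bar u=G_0^{k_0}u$ is close enough to $\alpha e$ to ensure $(\Lambda^k\bar u)_{21}\ge\alpha/2$ for all $k$. Then $G_0^k\bar u=\Lambda^k\bar u$, so $\langle e,\bar u\rangle=\alpha$.

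The map $t\mapsto G_1^{k_0}(tu)$ has finitely many affine pieces, and $G_1-G_0$ is bounded. Hence this map equals $t\bar u+p'$ for large $t$, with $p'$ constant. While the following steps are open,

$$
\xi^{k_0+k}=p-ke+\Lambda^k(t\bar u+p'-p).
$$

Entry $21$ of the right side is at least $\alpha t/2-k-O(1)$. So these steps are open, with input above one, for $k\le\alpha t/4$.

Put $t_0=k_0+\langle e,p'-p\rangle$. At step $k'=k_0+\lfloor\alpha t/4\rfloor$, the state is $p+(t^*-k')e+o(1)$. Nonexpansiveness and Steps 1–2 now prove (1).

**Step 4: early closing.** Let $\xi^+=G_1\xi$. The definition gives $\|\xi^+\|\le q\|\xi\|+C\xi^+_{21}$. Pairing the resolvent inclusion with $\xi^+$ gives $\|\xi^+\|^2\le\|\xi\|^2-2\xi_{21}^+$. Use the first estimate when $C\xi_{21}^+\le\frac{1-q}2\|\xi\|$ and the second otherwise. For some $c'>0$ this yields

$$
\|G_1\xi\|\le\|\xi\|-c'\min(1,\|\xi\|). \tag{B.1}
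$$

Under the hypotheses of (2), $\xi^k=G_0^k(tu)+O(k+1)$. At $k=\lfloor\sqrt N\rfloor$ this is $\alpha(tu)e+o(N)$. Compare with the orbit of $p+(1+\alpha(tu))e$. After $\lceil\alpha(tu)\rceil$ further steps, the state has norm $o(N)$. At least $\varsigma N-o(N)$ steps remain before time $(1-\varsigma)N$, so (B.1) proves (2). ∎

## Appendix C. Proof of Lemma 3.4

By (R3) and (3.2), $|d_j|$ is bounded independently of $c_1$. Since $\eta_j/\theta_j\asymp\varepsilon\kappa_j$ and $\kappa_j\le N+O(1)$, the ratios

$$
\theta_{j+1}/\theta_j,\qquad\nu_{j+1}/\nu_j,\qquad\kappa_{j+1}/\kappa_j
$$

are all $1+O(\varepsilon N)$. Thus $\theta_{j+1}>0$ and $y_{j+1}-y_j=O(\varepsilon N^2)$. Either $\theta$ decreases or $\theta_j=O(\eta_j/\varepsilon)$, so $\theta_{j+1}\in I$.

By (R2), solve $j+1$ starts within $O(\eta_j)$ of its equilibrium. It stays there by nonexpansiveness. Since $\eta_j=o(\theta_{j+1})$, only slot $21$ can change status.

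**Step 1: away from the reversal.** Suppose $\kappa_{j+1}<c_1$. Choose $c_1$ so small that an error $O(\eta_j)$ cannot offset the equilibrium input $-2\nu_{j+1}$. Then all steps are closed. Contraction gives

$$
\zeta_{j+1}=O(q^N\eta_j),\qquad d_{j+1}=F'(\theta_{j+1})+O(\eta_j+q^r).
$$

All conclusions follow in this case.

**Step 2: comparison with the model.** Suppose $\kappa_{j+1}\ge c_1$, and write $\theta=\theta_{j+1}$, $\nu=\nu_{j+1}$. For small $\bar\eta$, both $\theta$ and the solver error are at most $\varepsilon$.

The input of slot $21$ at $z_\theta^\star+\nu\xi$ is exactly $\nu((\Lambda\xi)_{21}-2)$. Opening the slot adds this input to entry $21$ of the output, up to a relative error $O(\varepsilon)$. Taylor expansion of the closed branch therefore gives

$$
T_\theta(z_\theta^\star+\nu\xi)=z_\theta^\star+\nu\big(G_1\xi+O(\varepsilon\|\xi\|)\big).
$$

Here $\|\xi\|=O(N)$. Over $N$ steps, the scaled solve thus stays within $O(\varepsilon N^2)=o(1)$ of the $G_1$-orbit with the same start. By (R2), that start is

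$$
tu+O(q^{\ell_j})+o(1),\qquad t=\eta_jd_j/\nu,\qquad \alpha(u)t=\kappa_jd_j/d_*+o(1). \tag{C.1}
$$

**Step 3: the closing time.** First suppose $\kappa_j\ge N/2$ and $\ell_j\ge\ell_2$. For large $\ell_2$, we have $t\asymp N$ and

$$
t^*=N-y_j-\kappa_j\delta(\ell_j)+o(1)<N .
$$

Let $C_1$ exceed by one the bound on $\|\xi^k\|$ in Lemma 3.3(1). Choose $\ell_2$ so large that the perturbation in (C.1) has norm below $1/2$ and changes the inputs by less than $\min(c,1/20)/2$.

The steps $k_0<k\le t^*-\frac1{20}$ are then open, and the steps $k\ge t^*+\frac1{20}$ are closed. At most one step lies between these ranges. So after step $k_0$ there is exactly one switch, and (3.3) holds. In particular $\ell_{j+1}>\ell_1-0.85$, which gives (R1).

The scaled error at the switch is at most $C_1$. Hence $\zeta_{j+1}\le C_1q^{\ell_{j+1}}\nu$. Since $\nu=O(\eta_{j+1}/N)$, this gives (R2).

In the remaining cases, $\alpha(tu)\le(1-2\varsigma)N$ for a fixed $\varsigma>0$:

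- If $\kappa_j<c_1$, then $t=O(1)$.
- Otherwise, if $t\ge0$, use $\kappa_j<N/2$ or $\delta(\ell_j)\ge\min_{\ell_1\le\ell<\ell_2}\delta(\ell)>0$.
- Otherwise $t<0$, and Lemma 3.2 and (3.2) give $\alpha(tu)\le7\kappa_j/20+o(1)$.

By Lemma 3.3(2), the scaled error is $o(1)$ from time $(1-\varsigma)N$ onward. The later steps are therefore closed. Since $\nu=O(\eta_{j+1})$, (R1) and (R2) follow again.

**Step 4: the direction.** Let $\Pi$ be the product of the $r$ matrices $L$ or $\Lambda$ selected by the tracked steps. Each actual state or parameter Jacobian differs from its model by $O(\varepsilon)$, and the model matrices are nonexpansive. By (3.1), the tracked sensitivity is $u-\Pi u+O(\varepsilon N)$. The loss gradient is $g+O(\varepsilon)$. Hence

$$
d_{j+1}=d_*-g^\top\Pi u+O(\varepsilon N). \tag{C.2}
$$

Write $\ell=\ell_{j+1}$ and $\ell_N=\lceil2\log N/\log(1/q)\rceil$. Choose $C$ in Theorem 3.1 so that $C\ge k_0$ and $r\ge2\ell_N$. If $\ell\ge\ell_N$, then both $\Pi u$ and $\delta(\ell)$ are $O(N^{-2})$.

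If $\ell<\ell_N$, we are in the first case of Step 3. For $r\le N-k_0$,

$$
\Pi u=L^\ell\Lambda^{r-\ell}u=\tfrac12u_{12}L^\ell e+O(N^{-2}).
$$

For $r=N$, the first $k_0$ factors map $u$ to $\bar u=G_0^{k_0}u$. Indeed, for $k\le k_0$ the scaled state divided by $t$ tends to $G_0^ku$. A step with nonzero limiting input has the same status as under $G_0$. At a step with zero limiting input, $L$ and $\Lambda$ agree on the vector being propagated. Therefore

$$
\Pi u=\alpha(u)L^\ell e+O(N^{-2}).
$$

In each case (C.2) gives (R3), because $\varepsilon N=o(1/N)$. The error terms obtained in (R2) and (R3) do not depend on those assumed at index $j$, once the latter are small. They therefore do not accumulate over outer steps. ∎

## Appendix D. Proof of Theorem 4.1

**Step 1: the true gradient.** Keep the positive slot on each nondegenerate face and either slot on each degenerate face. By Lemma 2.1, each choice gives a smooth solution branch. Every nearby equilibrium lies on one of these finitely many branches.

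A slot with zero flux enters $Q$ only through its diagonal entry $1/(c_i\rho_i)$ and does not enter $B$. At a matched parameter, all branches therefore have the same linearization in net fluxes. The density is thus differentiable, with derivative $J_1$.

**Step 2: the doubled gradient.** Consider the branch of $T_\theta$ with both slots open on every degenerate face. For such a face $f$, let $e_f$ equal one in both slots. Since $Ke_f=0$ and $He_f=e_f/(c_i\rho_i)$, the branch Jacobian multiplies $e_f$ by

$$
\lambda_f=\frac{c_i\rho_i}{c_i\rho_i+\tau}>0.
$$

The branch orbit of $z_\theta^\star+te$ is $z_\theta^\star+t\sum_f\lambda_f^ke_f+O(t^2)$. For fixed $r$ and small $t>0$, both slots stay strictly open, so this is the actual orbit.

Letting $t\downarrow0$ gives the truncated sensitivity series of this branch. By Lemma 2.1, the series converges as $r\to\infty$ to the solution of the branch's linearized equations. There the two slots carry opposite variations $\pm c_i\rho_i(\dot\phi_l-\dot\phi_i)/h$. The net conductance is doubled, which proves (1).

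**Step 3: a layered equilibrium.** Choose a smooth $V\ge0$ on $[0,1]$ that vanishes exactly at the endpoints, satisfies $|V'|<1$, and equals a constant $V_0$ on $[\frac14,\frac34]$. Take $c=\rho=1$. Let the flux be $V(s_1)$ in the positive $s_1$ direction and zero in the $s_2$ direction. Let $\phi$ depend only on $s_1$, with forward difference $\partial_1^+\phi=V$.

The constraint and (2.1) define $\mu_0$ and $\mu_1$, and the constant in $\phi$ matches their masses. Both converge uniformly to smooth positive functions. The faces crossed in the $s_2$ direction are degenerate, and $\theta=0$ is matched.

The sensitivity $J=J_\beta$ solves, with no-flux boundary conditions,

$$
\begin{aligned}
\gamma J&=\tfrac12V^2\psi+V\partial_1^+\varphi-\varphi,\\
\dot m&=\big(V(\psi+J)+\partial_1^+\varphi,\ \beta\partial_2^+\varphi\big),\\
0&=J+\nabla_h\cdot\dot m .
\end{aligned} \tag{D.1}
$$

This system is stable in the grid $L^2$ norm, uniformly in $h$. To see this, take $\psi=0$, add residuals of norm at most $E$ to the three equations, and pair the last with $\varphi$. Summation by parts gives

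$$
\gamma\|J\|_2^2+\|\nabla_h\varphi\|_2^2\le CE\big(\|J\|_2+\|\nabla_h\varphi\|_2+\|\varphi\|_2\big).
$$

The first equation bounds $\|\varphi\|_2$ by $C(\|J\|_2+\|\nabla_h\varphi\|_2+E)$. Hence $\|J\|_2\le CE$.

**Step 4: opposite responses.** Let $\chi\not\equiv0$ be smooth and compactly supported in $(\frac14,\frac34)^2$. Put

$$
\psi=\chi\cos\big(\omega(5s_1+4s_2)\big),\qquad \Psi=\omega^{-1}\chi\sin\big(\omega(5s_1+4s_2)\big),
$$

$$
\Theta_\beta=\frac{25}{25+16\beta},\qquad A_\beta=\frac{V_0^2(\frac12-\Theta_\beta)}{\gamma+\Theta_\beta V_0^2}.
$$

Let $E=\omega^{-1}+h\omega$, so that $\nabla_h\Psi=(5,4)\psi+O(E)$. Take as an approximate solution

$$
J=A_\beta\psi,\qquad\varphi=-\tfrac15\Theta_\beta V_0(1+A_\beta)\Psi .
$$

The first equation of (D.1) holds up to $O(E)$. The right side of the second is

$$
V_0(1+A_\beta)\big(1-\Theta_\beta,\,-\tfrac45\beta\Theta_\beta\big)\psi+O(E),
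$$

whose leading term is a constant multiple of $(4,-5)\psi$.

Take for $\dot m$ that multiple of the discrete curl of $\Psi$, sampled at cell corners, minus $(A_\beta\Psi/5,0)$. The discrete curl has zero divergence, so the other two equations also hold up to $O(E)$. Stability gives

$$
\|J_\beta-A_\beta\psi\|_2\le C(\omega^{-1}+h\omega).
$$

Since $\Theta_1=\frac{25}{41}>\frac12>\frac{25}{57}=\Theta_2$, we have $A_1<0<A_2$. Also $\|\psi\|_2\to\|\chi\|_2/\sqrt2$ as $h\to0$ and then $\omega\to\infty$. Fixing $\omega$ large and taking $h$ small proves (2). ∎
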